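# Posterior Matching Without Recursion: Direct Optimal Transport Encoding in Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit interval, posterior matching can be described directly, as the monotone map from the current posterior to the input distribution, or recursively, as a composition of one-step maps. Mesa, Ma, Gorantla and Coleman extended the recursive description to $\mathbb R^d$ by optimal transport. For $d\ge2$ the two descriptions give different schemes, and we analyze the direct one. We assume that $I=I(X;Y)$ is finite, that the input distribution does not lie in a hyperplane, and that the channel is identifiable (for finite inputs, that its rows are linearly independent). We need no ergodicity, smoothness or dither. We prove that the direct scheme is reliable, and that its Euclidean error decays in probability with every exponent below
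$$\kappa=\min_{V\neq\{0\}} I(\pi_VX;Y)/\dim V,$$
where $\pi_V$ is the projection onto a subspace $V$. When the minimum equals $I/d$, the exponent is optimal and every rate below $I$ is achieved. For finite input constellations, rate $I$ is achieved almost surely with convex decoding sets, whatever the value of $\kappa$. If moreover only $V=\mathbb R^d$ attains the minimum, the logarithm of the decoded diameter equals $-1/d$ times the information density, up to a term with bounded moments.

**Index Terms:** feedback communication, posterior matching, optimal transport, monotone maps, power diagrams.

## I. Introduction

A transmitter knows a point $W$ in a convex region of $\mathbb R^d$ and signals it over a memoryless channel with noiseless feedback. After $n$ uses the receiver holds a posterior $\psi_n$ on $W$. The encoder should drive $\psi_n$ to a point mass as fast as the channel allows.

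For $d=1$, the posterior matching scheme of Shayevitz and Feder [2] has two descriptions.

- The *direct* one sends $X_{n+1}=F_X^{-1}\circ F_{W|Y^n}(W)$. This is the increasing map from the current posterior to the input distribution.
- The *recursive* one updates a state by $\tilde W_{n+1}=S_{Y_n}(\tilde W_n)$, where $S_y$ is the increasing map from the one-step posterior to the prior.

They agree because a composition of increasing maps is increasing.

Mesa, Ma, Gorantla and Coleman [1] carried the recursive description to $\mathbb R^d$ by taking $S_y$ to be a Brenier map. But a composition of Brenier maps is generally not a Brenier map, so the direct description defines a second scheme. We ask what that scheme achieves. Since a set of small volume can be long when $d\ge2$, we also ask how fast it locates $W$ in Euclidean distance.

### A. Previous and Related Work

Posterior matching unifies the schemes of Horstein [3] and Schalkwijk and Kailath [4]. It is shown in [2] to achieve $I(X;Y)$ under regularity and ergodicity conditions. Shorter proofs use randomness shared by the two terminals [5], [6].

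The multidimensional recursion originates in [7]. In [1] its performance is tied to ergodicity of $(\tilde W_n)$, and deciding ergodicity is left open. We use the model and the performance criteria of [1], but none of its theorems. Canal, Bloch and Rozell [8] use a transport distance to match the current posterior approximately, in active learning. We know of no earlier analysis of the direct Brenier encoder for $d\ge2$.

The gap between reducing entropy and locating a planar target was noted in [9]. The exponent $C/d$, with $C$ the capacity, can be reached by other means, such as coding the index of a small cube [10]. Our concern is whether transport finds this exponent by itself, with no horizon, codebook or schedule for the coordinates.

Several of our tools have precedents. Lemma VI.1 adapts contraction arguments for one-dimensional bisection [2], [11], [12], and the resulting decoding with delay resembles [13]. Averaging over dyadic scales follows the method of local entropy averages [14]. The orthogonality in Lemma V.1 is a measure-theoretic counterpart of facts about singular sets of monotone maps [15]. The condition $\kappa=I/d$ has the form of the subspace condition for Brascamp–Lieb inequalities [16].

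### B. Main Contribution

Under the three hypotheses in the abstract (Assumption III.1), we prove the following for the direct scheme.

(a) For general input and output alphabets, it is reliable and attains, in probability, every exponent below $\kappa$ (Theorems IV.3 and V.2). If $\kappa=I/d$, this is optimal. For finite constellations on erasure channels, $\kappa$ is the exact exponent (Theorem V.3).

(b) For finite constellations, it achieves rate $I$ in the almost sure, convex sense of [1] (Theorem VI.4). Thus it achieves the capacity of every discrete memoryless channel, given a suitable optimal input with more than $d$ letters (Corollary VI.5).

(c) For finite constellations, the exponent $\kappa$ holds almost surely. Under a strict form of $\kappa=I/d$, the decoded cells stay round: their eccentricity does not grow with time (Theorem VI.8).

Section II fixes notation and Section III defines the scheme. Sections IV and V prove (a), and Section VI proves (b) and (c). Section VII treats symmetric, Gaussian and multi-antenna channels, and Section VIII concludes.

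## II. Definitions and Notations

- Logarithms are natural. The letter $K$ denotes constants that do not depend on time indices and may change from line to line.
- We write $\mu(f)=\int f\,d\mu$. For the channel kernel $Q$, we put $Qh(x)=\int h(y)Q(dy|x)$, and $\alpha Q$ is the output law for the input law $\alpha$.
- A subset of $\mathbb R^d\times\mathbb R^d$ is *monotone* if $\langle w-w',x-x'\rangle\ge0$ for any two of its points $(w,x)$ and $(w',x')$.
- **McCann's theorem** [17]. If $\psi$ is an absolutely continuous probability measure on $\mathbb R^d$ and $P$ is any probability measure on $\mathbb R^d$, there is a $\psi$-a.e. unique gradient of a convex function that pushes $\psi$ to $P$. We call it the *Brenier map*. Its graph is monotone, and it can be chosen measurably in $\psi$. If $P$ has finite support, it has the form $w\mapsto\arg\max_x(\langle w,x\rangle-b(x))$.
- **Burkholder's inequality.** Martingale differences satisfy $\|\sum_j\xi_j\|_p\le K_p(\sum_j\|\xi_j\|_p^2)^{1/2}$ for $p\ge2$.

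## III. The Direct Posterior Matching Scheme

### A. System Description

The message $W$ has the uniform law $\bar\nu$ on an open, bounded, convex set $\mathsf W\subset\mathbb R^d$. The input law $P_X$ lives on $\mathbb R^d$, and the output alphabet is standard Borel. Let $\mathcal F_n=\sigma(Y^n)$, and let $\psi_n$ be the law of $W$ given $\mathcal F_n$.

**Assumption III.1.** Throughout, the pair $(X,Y)$ with input law $P_X$ satisfies the following.

1. $I=I(X;Y)<\infty$.
2. $P_X$ is not concentrated on an affine hyperplane.
3. (Identifiability.) If $g$ is bounded and $\mathbb E[g(X)|Y]=0$, then $g(X)=0$ a.s.

For finitely supported $P_X$, condition 3 says that the laws $Q(\cdot|x)$ of the letters in use are linearly independent. For additive Gaussian noise it holds for every $P_X$, by Fourier inversion.

**Definition III.2.** The *direct scheme* sends $X_{n+1}=\phi_n(W)$, where $\phi_n$ is the Brenier map from $\psi_n$ to $P_X$.

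Let $\ell=dP_{XY}/d(P_X\otimes P_Y)$. By induction and Bayes' rule, $(X_{n+1},Y_{n+1})$ has law $P_{XY}$ and is independent of $\mathcal F_n$, and
$$\frac{d\psi_n}{d\bar\nu}(w)=\prod_{j=1}^n\ell(\phi_{j-1}(w),Y_j).\tag{1}$$
So $\psi_n$ is absolutely continuous and the scheme is well defined. The outputs are i.i.d., and $I(W;Y^n)=nI$.

*Remark.* Neither condition 2 nor condition 3 can be dropped. If $P_X$ lies in a hyperplane, every $\phi_n$ ignores the component of $w$ along its normal. If $d=1$, $X$ is uniform on $\{0,1,2,3\}$ and $Y=X\bmod2$, then the left half of $\mathsf W$ has posterior mass $1/2$ forever.

### B. Performance Criteria

**Definition III.3.** A scheme

- is *reliable* if $W$ is a.s. equal to a function of $(Y_n)_{n\ge1}$;
- *attains the exponent* $\lambda$ if $\mathbb P(|W-\hat W_n|>e^{-\lambda n})\to0$ for some $\mathcal F_n$-measurable $\hat W_n$;
- *strongly achieves the rate* $R$ if it is reliable and there are $\mathcal F_n$-measurable open convex sets $A_n$ with $\psi_n(A_n)\to1$ and $\liminf-\frac1n\log\bar\nu(A_n)\ge R$ a.s.

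The last notion implies achievability as defined in [1]. Attaining $\lambda$ gives every rate below $d\lambda$ in the in-probability sense of [2], with balls as decoding sets.

**Definition III.4.** For a subspace $V$, let $I_V=I(\pi_VX;Y)$. Set
$$\kappa'=\inf_{0<\dim V<d}\frac{I_V}{\dim V},\qquad \kappa=\min\{\kappa',I/d\},$$
with $\kappa'=\infty$ if $d=1$. The pair is *balanced* if $\kappa'\ge I/d$, and *strictly balanced* if $\kappa'>I/d$.

**Lemma III.5.** $\kappa>0$.

*Proof.* Mutual information is weakly lower semicontinuous and Grassmannians are compact, so some $V\ne\{0\}$ attains $\kappa$. If $I_V=0$, identifiability forces $\pi_VX$ to be constant. This contradicts condition 2. ∎

## IV. Reliability of the Direct Scheme

For an integer $t\ge0$, let $U_t$ be the dyadic cube of side $2^{-t}$ that contains $W$. Put $\mathcal G_{n,t}=\mathcal F_n\vee\sigma(U_t)$, and let $\alpha_{n,t}$ be the law of $X_{n+1}$ given $\mathcal G_{n,t}$. Then $\mathbb E\alpha_{n,t}=P_X$.

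We follow the entropy $H(n,t)=H(U_t|Y^n)$ through its increments in time and in scale:
$$J(n,t)=H(n,t)-H(n+1,t)=\mathbb E\,D(\alpha_{n,t}Q\|P_Y)\in[0,I],$$
$$G(n,t)=H(n,t+1)-H(n,t)\in[0,d\log2].$$

**Lemma IV.1.** The functions $Qh$, with $h$ bounded, are dense in $L^1(P_X)$.

*Proof.* A bounded $g$ that annihilates all of them satisfies $\mathbb E[g(X)|Y]=0$, so it vanishes. Apply the Hahn–Banach theorem. ∎

The next lemma says that information about a scale can stop flowing only when that scale has been resolved.

**Lemma IV.2.** There is a constant $K$, depending only on $P_X$, with the following property. If $J(n_k,t_k)\to0$, then $\mathbb P(|W-\hat W^{(k)}|>K2^{-t_k})\to0$ for some $\mathcal F_{n_k}$-measurable $\hat W^{(k)}$.

*Proof.* By Pinsker's inequality, $\alpha_{n_k,t_k}(g)\to P_X(g)$ in $L^1$ when $g=Qh$. Since $\mathbb E|\alpha_{n,t}(g)|\le P_X(|g|)$, Lemma IV.1 extends this to all $g\in L^1(P_X)$.

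Choose affinely independent $x_0,\dots,x_d\in\operatorname{supp}P_X$. There is $c>0$ such that every unit vector $\theta$ satisfies $\langle\theta,x_i-x_j\rangle\le-3c$ for some $i,j$. Let $B_i$ be the ball of radius $c$ about $x_i$. Call a dyadic cube of side $2^{-t}$ *good at time $n$* if its intersection with each $\phi_n^{-1}(B_i)$ has positive $\psi_n$-mass. By the first paragraph, $U_{t_k}$ is good at time $n_k$ with probability tending to one.

Take two good cubes with centers $z\neq z'$, and choose $i,j$ for $\theta=(z-z')/|z-z'|$. The cubes contain points $w,w'$ with $x=\phi_n(w)\in B_i$ and $x'=\phi_n(w')\in B_j$. Then
$$0\le\langle w-w',x-x'\rangle\le-c|z-z'|+\sqrt d\,2^{-t}\operatorname{diam}\Big(\bigcup_iB_i\Big).$$
So all good cubes lie within $K2^{-t}$ of one another. Let $\hat W^{(k)}$ be the center of the first good cube in a fixed enumeration, if there is one. ∎

**Theorem IV.3.** Under Assumption III.1, the direct scheme is reliable.

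*Proof.* For fixed $t$ we have $\sum_nJ(n,t)\le H(U_t)<\infty$, so $J(n,t)\to0$. By Lemma IV.2, $W$ is a limit in probability of functions of the outputs. ∎

## V. Attaining any Exponent $\lambda<\kappa$

The key estimate compares the two increments of $H$. If the posterior is locally spread in $k$ directions, monotonicity forces the corresponding $k$ components of the input to be locally determined. Those components carry at least $k\kappa$ nats.

For $\beta>0$, let $\mathcal T_N=\{(n,t)\in\mathbb Z^2:1\le n\le N,\ 0\le t<\beta n\}$.

**Lemma V.1.** $\displaystyle\liminf_{N\to\infty}\frac1{|\mathcal T_N|}\sum_{\mathcal T_N}\Big(J(n,t)-\frac{\kappa}{\log2}G(n,t)\Big)\ge0$.

*Proof.* Let $\zeta_t\in[0,1)^d$ be the fractional part of $2^tW$. Let $\gamma_{n,t}$ be the law of $(\zeta_t,X_{n+1})$ given $\mathcal G_{n,t}$. Its support is monotone. Its marginals are denoted $\mu_{n,t}$ and $\alpha_{n,t}$.

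Choose $(n,t)$ uniformly from $\mathcal T_N$, independently of everything else, and call the resulting random measures $\gamma^N,\mu^N,\alpha^N$. Since $\mathbb E\alpha^N=P_X$, their laws are tight. Pass to a subsequence that realizes the lower limit and along which $\gamma^N$ converges in law. By Skorokhod's representation we may suppose that $\gamma^N\to\gamma$ weakly a.s.

The limit has monotone support. Its marginals are denoted $\mu$ and $\alpha$, and $\mathbb E\alpha=P_X$. Approximating in $L^1(P_X)$ by bounded continuous functions gives
$$\alpha^N(g)\to\alpha(g)\ \text{ in }L^1\quad\text{for every bounded measurable }g.\tag{2}$$

*Step 1: $\gamma=\mu\otimes\alpha$ a.s.* Fix a Lipschitz $f$ on $[0,1]^d$, a bounded continuous $g$, and an integer $s\geq1$. For fixed $n$, the sequence $M_t=\alpha_{n,t}(g)$ is a bounded martingale in $t$. Hence $\sum_t\|M_{t+s}-M_t\|_2^2\le s\|g\|_\infty^2$. Also, $f(\zeta_t)$ is within $K2^{-s}$ of a $\mathcal G_{n,t+s}$-measurable variable. Therefore
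$$\mathbb E\big|\gamma_{n,t}(f\otimes g)-\mu_{n,t}(f)\alpha_{n,t}(g)\big|\le K\big(2^{-s}+\|M_{t+s}-M_t\|_2\big).$$
The average of the right side over $\mathcal T_N$ is $O(2^{-s}+\sqrt{s/N})$. Let $N\to\infty$ and then $s\to\infty$, and use countably many $f$ and $g$.

*Step 2: $\mathbb E[\alpha|\mu]=P_X$.* Let $F(\mu)=\prod_{i=1}^k\mu(f_i)$ with continuous $f_i$, and put $F_{n,t}=F(\mu_{n,t})$. For fixed $t$, each $\mu_{n,t}(f_i)$ is a bounded martingale in $n$. So $\sum_n\mathbb E|F_{n+1,t}-F_{n,t}|^2\le K$, uniformly in $t$.

Let $h$ be bounded with $P_Y(h)=0$. Then
$$\mathbb E[F_{n,t}\,\alpha_{n,t}(Qh)]=\mathbb E[F_{n,t}\,h(Y_{n+1})].$$
Sum this over a row of $\mathcal T_N$, with $t$ fixed. Split the row into blocks of $m=\lceil N^{1/3}\rceil$ consecutive values of $n$, the last possibly shorter. In each block, replace $F_{n,t}$ by its first value. The total cost of the replacement is at most
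$$Km\sum_{n\le N}\mathbb E|F_{n+1,t}-F_{n,t}|=O(m\sqrt N).$$
After the replacement, each block contributes $O(\sqrt m)$, because the $h(Y_n)$ are i.i.d. and centered. So each row sums to $o(N)$, uniformly in $t$.

By (2), $\mathbb E[F(\mu)\alpha(Qh)]=0$. Lemma IV.1 then gives $\mathbb E[F(\mu)\alpha(g)]=\mathbb E[F(\mu)]P_X(g)$ for every bounded $g$. By the Stone–Weierstrass theorem, such $F$ span a dense set of continuous functions of $\mu$. This proves the step.

*Step 3: a lower bound on $J$.* Let $V$ be the span of the differences of points of $\operatorname{supp}\mu$. Take $\zeta,\zeta'\in\operatorname{supp}\mu$ and $x,x'\in\operatorname{supp}\alpha$. By Step 1, all four pairs lie in the monotone set $\operatorname{supp}\gamma$. Hence $\langle\zeta-\zeta',x-x'\rangle=0$, and $\pi_V$ is constant on $\operatorname{supp}\alpha$.

Draw $X$ from $\alpha$ and pass it through the channel. By Step 2, given $\mu$ the pair $(X,Y)$ has law $P_{XY}$. Given $\mu$, the variable $\pi_VX$ is a function of $\alpha$. So
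$$\mathbb E\,D(\alpha Q\|P_Y)=I(\alpha;Y|\mu)\ge\mathbb E\,I_V\ge\kappa\,\mathbb E\dim V.$$
By the Donsker–Varadhan formula, $D(\alpha Q\|P_Y)$ is the supremum of $\alpha(Qh)-\log P_Y(e^h)$ over a fixed countable family of bounded $h$. Applying (2) to finite maxima gives
$$\liminf\frac1{|\mathcal T_N|}\sum_{\mathcal T_N}J\ge\kappa\,\mathbb E\dim V.$$

*Step 4: an upper bound on $G$.* Let $H_s(\mu)$ be the entropy of $\mu$ on the dyadic cubes of side $2^{-s}$. Then $H(n,t+s)-H(n,t)=\mathbb EH_s(\mu_{n,t})$. Summing over $t$ gives
$$\frac1{|\mathcal T_N|}\sum_{\mathcal T_N}G=\frac1s\,\mathbb EH_s(\mu^N)+O(s/N).$$
The support of $\mu$ meets the closures of at most $K2^{s\dim V}$ of these cubes, where $K$ depends only on $d$. The $\mu^N$-mass of the remaining cubes tends to zero. So $\limsup H_s(\mu^N)\le s\dim V\log2+\log K$ a.s.

Apply the reverse Fatou lemma and let $s\to\infty$. The upper limit of the averages of $G$ is then at most $\log2\cdot\mathbb E\dim V$. With Step 3, this proves the lemma. ∎

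**Theorem V.2.** Under Assumption III.1, the direct scheme attains every exponent $\lambda<\kappa$. If the pair is balanced, it achieves every rate below $I$ in probability, with balls as decoding sets.

*Proof.* Choose positive $\beta',\beta$ with $\lambda<\beta'\log2<\beta\log2<\kappa$. Put $t_n=\lceil\beta n\rceil$ and $h_n=H(n,t_n)$. Telescoping in $t$ gives
$$\sum_{\mathcal T_N}G=\sum_{n\le N}h_n-O(N).$$
Exactly $t_n-t_{n-1}$ rows of $\mathcal T_N$ begin at time $n$. The sum of $J$ over each of them telescopes to at most $h_n$. Hence
$$\sum_{\mathcal T_N}J\le\sum_{n\le N}(t_n-t_{n-1})h_n=\beta\sum_{n\le N}h_n+O(N).$$
The equality follows by summation by parts, since $t_n-\beta n$ and $h_{n+1}-h_n$ are bounded. Lemma V.1 now gives
$$\sum_{\mathcal T_N}J\ge\frac{\kappa}{\beta\log2}\sum_{\mathcal T_N}J-o(N^2).$$
The coefficient exceeds one, so $\sum_{\mathcal T_N}J=o(N^2)$.

A fixed positive fraction of $\mathcal T_N$ has $t\ge\beta'N$. We can therefore choose, for each large $N$, a point $(n,t)$ with $n\le N$ and $t\ge\beta'N$, so that $J\to0$ along these points. Lemma IV.2 gives $\mathcal F_N$-measurable estimates whose error is at most $K2^{-\beta'N}$ with probability tending to one. ∎

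*Remark.* The proofs so far apply to any absolutely continuous prior with $H(U_0)<\infty$.

**Theorem V.3.** No feedback encoder with $I(W;Y^n)\le nI$ for all $n$ attains an exponent above $I/d$. If $P_X$ has finite support and $Q$ is an erasure channel, the direct scheme attains no exponent above $\kappa$.

*Proof.* Suppose that $\lambda$ is attained. Let $\dim V=k\geq1$ and $Z=\pi_{V^\perp}W$. If $W$ and $Y^n$ are made conditionally independent given $Z$, the event $|W-\hat W_n|\le e^{-\lambda n}$ has probability at most $Ke^{-k\lambda n}$. By data processing,
$$k\lambda n-o(n)\le I(W;Y^n|Z)=\sum_{j\le n}I(X_j;Y_j|Z,Y^{j-1}).$$
Taking $V=\mathbb R^d$ proves the first claim.

For the second, consider letters with the same projection on $V$. Which of them maximizes $\langle W,x\rangle-b(x)$ depends on $W$ only through $Z$. So $X_j$ is a function of $(\pi_VX_j,Z,Y^{j-1})$. With erasure probability $\epsilon$, each summand is at most $(1-\epsilon)H(\pi_VX)=I_V$. ∎

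## VI. Finite Constellations: Achieving the Rate $I$

In this section $P_X$ is supported on $q$ points, with smallest mass $p_{\min}$. The encoder has the form
$$\phi_n(w)=\arg\max_x\big(\langle w,x\rangle-b_n(x)\big),$$
with $\mathcal F_n$-measurable weights $b_n$. Thus it reports which cell of a power diagram contains $W$.

For each pair $\tau$ of letters, fix an order $(x,x')$ and put
$$v_\tau=x-x',\qquad c_{\tau,j}=b_{j-1}(x)-b_{j-1}(x').$$
The input $X_j$ is determined by the *comparisons* of $\langle v_\tau,W\rangle$ with $c_{\tau,j}$. Ties have probability zero.

### A. Decoded Cells

**Lemma VI.1.** There is $\rho\in(0,1)$ with the following property. Let $s$ be $\mathcal F_m$-measurable and let $F_n=\psi_n\{w:\langle v_\tau,w\rangle>s\}$. Then for $n\ge m$,
$$\mathbb E\big[\sqrt{F_{n+1}(1-F_{n+1})}\,\big|\,\mathcal F_n\big]\le\rho\sqrt{F_n(1-F_n)}.$$

*Proof.* Assume $0<F_n<1$. Let $\alpha$ and $\alpha'$ be the laws of $X_{n+1}$ given $\mathcal F_n$ and, respectively, the events $\langle v_\tau,W\rangle>s$ and $\langle v_\tau,W\rangle<s$. Then $F_n\alpha+(1-F_n)\alpha'=P_X$.

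If $s\ge c_{\tau,n+1}$, then $\alpha(x')=0$, so $\alpha'(x')\ge p_{\min}$. Otherwise $\alpha'(x)=0$ and $\alpha(x)\ge p_{\min}$. In both cases $\alpha$ and $\alpha'$ are at total variation distance at least $p_{\min}$. By identifiability and compactness, the Bhattacharyya coefficient $\int\sqrt{d(\alpha Q)\,d(\alpha'Q)}$ is at most a constant $\rho<1$. By Bayes' rule, this coefficient is the ratio of the left side to $\sqrt{F_n(1-F_n)}$. ∎

Let $\Delta_m$ be the set of $w\in\mathsf W$ whose comparisons up to time $m$ are strict and agree with those of $W$. It is open and convex, and $\Delta_0=\mathsf W$. For $n\ge m$, let $\hat\Delta_{m,n}$ be the cell defined by the maximum a posteriori estimates of these comparisons given $Y^n$.

Apply Lemma VI.1 with $s=c_{\tau,j}$, and use $\min(F,1-F)\le\sqrt{F(1-F)}$. A comparison made at time $j$ is misjudged at time $n$ with probability at most $\rho^{n-j}$. Summing over $\tau$ and $j\le m$ gives
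$$\mathbb P(\hat\Delta_{m,n}\ne\Delta_m)\le K\rho^{n-m}.\tag{3}$$

Call a family of random variables *tame* if, for each $p<\infty$, it is bounded in $L^p$. We write $O_*(1)$ for a member of a tame family. By the Borel–Cantelli lemma, a tame sequence is $o(n)$ a.s. Let $i_n=\sum_{j\le n}\log\ell(X_j,Y_j)$ be the information density.

**Lemma VI.2.** $\log\bar\nu(\Delta_n)=-i_n+O_*(1)$.

*Proof.* By (1), the density $d\psi_n/d\bar\nu$ equals $e^{i_n}$ on $\Delta_n$. So $e^{i_n}\bar\nu(\Delta_n)=\psi_n(\Delta_n)\le1$.

For an integer $t\geq1$, put $m=\max(n-t,0)$. The comparisons at times $m+1,\dots,n$ cut $\hat\Delta_{m,n}$ into at most $(t+1)^{q^2}$ cells, all $\mathcal F_n$-measurable. By (3), or trivially if $m=0$,
$$\mathbb P(\psi_n(\Delta_n)\le e^{-t})\le K\rho^t+(t+1)^{q^2}e^{-t}.\qquad∎$$

**Lemma VI.3.** If $g(X,Y)$ has moments of all orders, then for $p\ge2$ and $m<n$,
$$\Big\|\sum_{j=m+1}^n\big(g(X_j,Y_j)-\mathbb Eg(X,Y)\big)\Big\|_p\le K_p\sqrt{n-m}.$$

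*Proof.* Let $\bar g(x)=\mathbb E[g(X,Y)|X=x]$. The variables $g(X_j,Y_j)-\bar g(X_j)$ are martingale differences for $\sigma(W,Y^j)$, so Burkholder's inequality bounds their sum.

The variables $\xi_j=\bar g(X_j)-\mathbb E\bar g(X)$ are bounded and satisfy $\mathbb E[\xi_j|\mathcal F_{j-1}]=0$. By (3), $\xi_j$ is within $K\rho^{s/p}$ in $L^p$ of an $\mathcal F_{j+s}$-measurable variable. Following Gordin [18], write
$$\xi_j=\sum_{s\ge0}\big(\mathbb E[\xi_j|\mathcal F_{j+s}]-\mathbb E[\xi_j|\mathcal F_{j+s-1}]\big).$$
For fixed $s$, the summands are martingale differences in $j$ with $L^p$ norm at most $K\rho^{s/p}$. Apply Burkholder's inequality and sum over $s$. ∎

Let $\ell_V(\bar x,\cdot)$ be the density, with respect to $P_Y$, of the law of $Y$ given $\pi_VX=\bar x$. Then $\ell_V\le1/p_{\min}$ and $\mathbb P(\ell_V(\pi_VX,Y)\le e^{-t})\le e^{-t}$. So Lemma VI.3 applies to $\log\ell_V(\pi_VX,Y)$, whose mean is $I_V$. In particular, $i_n/n\to I$ a.s.

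**Theorem VI.4.** Under Assumption III.1, if $P_X$ has finite support, the direct scheme strongly achieves the rate $I$.

*Proof.* Let $m(n)=n-\lceil\sqrt n\rceil$ and $A_n=\hat\Delta_{m(n),n}$. By (3), almost surely $A_n=\Delta_{m(n)}$ for all large $n$. Also $\sum_n\mathbb E[1-\psi_n(A_n)]<\infty$, so $\psi_n(A_n)\to1$ a.s. Lemma VI.2 gives $-\frac1n\log\bar\nu(A_n)\to I$ a.s. Reliability is Theorem IV.3. ∎

**Corollary VI.5.** Every discrete memoryless channel has a capacity-achieving input whose letters have linearly independent rows. Place those letters at any distinct points that affinely span $\mathbb R^d$, which is possible when there are more than $d$ of them. Then the direct scheme strongly achieves capacity.

*Proof.* Take an optimal input of minimal support. A linear relation among its rows would give a line of input laws along which $P_Y$ is fixed and $I(X;Y)$ is affine, hence constant. Moving along that line would shrink the support. Now apply Theorem VI.4. ∎

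Larger $d$ can be handled by using the channel in blocks, since products of independent rows are independent.

### B. The Shape of the Cells

The cells have facets in finitely many directions, apart from $\partial\mathsf W$. This lets us describe their shape by $d$ numbers.

For a positive vector $r=(r_\tau)$, define
$$\Gamma(r)=\{u:|\langle v_\tau,u\rangle|<r_\tau\text{ for all }\tau\},\qquad \mathsf N_t(r)=\operatorname{span}\{v_\tau:r_\tau\le e^{-t}\},$$
$$a_i(r)=\max\{t\in\mathbb R:\dim\mathsf N_t(r)\ge d-i+1\}.$$
Thus $a_1\le\dots\le a_d$.

Choose a basis from the $v_\tau$ greedily, in order of increasing $r_\tau$. Its radii are $e^{-a_d},\dots,e^{-a_1}$. Every $v_\tau$ is a combination, with bounded coefficients, of basis vectors whose radii are at most $r_\tau$. So $\Gamma(r)$ lies between the parallelepiped cut out by the basis and a fixed multiple of it. Hence
$$\log\operatorname{vol}\Gamma(r)=-\sum_ia_i(r)+O(1),\qquad\log\operatorname{diam}\Gamma(r)=-a_1(r)+O(1).\tag{4}$$

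Let $r_*=c\operatorname{dist}(W,\partial\mathsf W)$, where the constant $c>0$ satisfies $c|u|\le\max_\tau|\langle v_\tau,u\rangle|$ for all $u$. Put
$$r_\tau(n)=\min\Big\{r_*,\ \min_{j\le n}|\langle v_\tau,W\rangle-c_{\tau,j}|\Big\},\qquad a_i(n)=a_i(r(n)).$$
Each $a_i(n)$ is nondecreasing in $n$, and all the $a_i(0)$ are equal.

**Lemma VI.6.** $\log\operatorname{diam}\Delta_n=-a_1(n)+O_*(1)$ and $\sum_ia_i(n)=i_n+O_*(1)$.

*Proof.* By construction, $W+\Gamma(r(n))\subset\Delta_n$.

Conversely, let $\omega_\tau$ be the length of the open interval $\langle v_\tau,\Delta_n\rangle$. This interval contains no $c_{\tau,j}$ with $j\le n$. Given $\mathcal F_n$ and $\Delta_n$, the point $W$ is uniform on $\Delta_n$. By convexity, $\langle v_\tau,W\rangle$ then has density at most $d/\omega_\tau$. Also $\mathbb P(r_*<s)\le Ks$ and $\omega_\tau\le K$. Hence $\mathbb P(r_\tau(n)<s\omega_\tau)\le Ks$.

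It follows that $\Delta_n\subset W+e^{R_n}\Gamma(r(n))$ for a tame sequence $R_n$. Now use (4) and Lemma VI.2. ∎

The next lemma says that when a cell is elongated in $k$ directions, those directions receive a full projection's worth of information. Let $\mathcal V$ be the finite family of orthogonal complements of spans of the $v_\tau$.

**Lemma VI.7.** Let $m<n$ and $1\le k<d$. On the event $a_{k+1}(m)>a_k(n)$, there is $V\in\mathcal V$ of dimension $k$ such that
$$\sum_{i\le k}\big(a_i(n)-a_i(m)\big)\ge\sum_{j=m+1}^n\log\ell_V(\pi_VX_j,Y_j)-O_*(1).$$

*Proof.* Let $t=a_{k+1}(m)$ and $\mathsf N=\mathsf N_t(r(m))$. Then $\dim\mathsf N\ge d-k$. The space $\mathsf N_t(r(n))$ contains $\mathsf N$ and has dimension at most $d-k$, so the two coincide. Put $V=\mathsf N^\perp$.

Define $\bar r_\tau=r_\tau(m)$ if $v_\tau\in\mathsf N$, and $\bar r_\tau=r_\tau(n)$ otherwise. Then $\mathsf N_{t'}(\bar r)$ equals $\mathsf N_{t'}(r(m))$ for $t'\ge t$, and equals $\mathsf N_{t'}(r(n))$ for $t'\le t$. By (4),
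$$\log\operatorname{vol}\Gamma(\bar r)=-\sum_{i\le k}a_i(n)-\sum_{i>k}a_i(m)+O(1).$$

Let $w\in W+\Gamma(\bar r)$. Then $w\in\Delta_m$. For $j\le n$, the letter $X_j$ still beats, at $w$, every letter $x'$ with $X_j-x'\notin\mathsf N$. So $\pi_V\phi_{j-1}(w)=\pi_VX_j$. Consequently
$$M_V:=\int\prod_{j=m+1}^n\ell_V(\pi_V\phi_{j-1}(w),Y_j)\,\psi_m(dw)\ \ge\ e^{i_m}\,\bar\nu(W+\Gamma(\bar r))\prod_{j=m+1}^n\ell_V(\pi_VX_j,Y_j).$$
For each fixed $V$ we have $\mathbb EM_V=1$, because $Y_j$ has law $P_Y$ and is independent of $\mathcal F_{j-1}$. Thus $\log^+\max_{V\in\mathcal V}M_V$ is tame. Take logarithms and substitute $i_m=\sum_ia_i(m)+O_*(1)$. ∎

**Theorem VI.8.** Under Assumption III.1, suppose that $P_X$ has finite support.

1. Almost surely, $\liminf-\frac1n\log\operatorname{diam}\Delta_n\ge\kappa$. The same holds for the decoded sets $A_n$ of Theorem VI.4.
2. If the pair is strictly balanced, then
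$$\log\operatorname{diam}\Delta_n=-\frac{i_n}{d}+O_*(1).$$
In particular, $\mathbb E\log\operatorname{diam}\Delta_n=-nI/d+O(1)$.

*Proof.* For $d=1$ both claims follow from Lemma VI.6, so let $d\ge2$. Write $\bar a_k=\frac1k\sum_{i\le k}a_i$.

*Uniform errors.* Fix $\delta\in(0,1)$. Let $\Theta_n$ be the least nonnegative number such that, for all $0\le m<m'\le n$ and $k<d$, the following hold with $\mathcal E=\delta(n-m)+\Theta_n$:
$$\big|d\,\bar a_d(m')-d\,\bar a_d(m)-I(m'-m)\big|\le\mathcal E,\tag{5}$$
$$a_{k+1}(m)>a_k(m')\ \Longrightarrow\ \bar a_k(m')-\bar a_k(m)\ge\kappa'(m'-m)-\mathcal E.\tag{6}$$
By Lemmas VI.3, VI.6 and VI.7, the error for a pair with $n-m=l$ has $L^p$ norm at most $K_p\sqrt l$. There are $l$ such pairs. So for $p>4$ and $t\ge1$,
$$\mathbb P(\Theta_n>t)\le K\sum_{l\ge1}l^{1+p/2}(\delta l+t)^{-p}\le Kt^{2-p/2}.$$
Hence $\Theta_n$ is tame.

*A backward step.* For $B>0$, let
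$$\Phi_B(m)=\min_{1\le k\le d}\{\bar a_k(m)+(d-k)B\}.$$
Suppose that some $k<d$ attains the minimum at time $m'$. Comparison with $k+1$ and $k-1$ gives, at that time,
$$a_{k+1}\ge\bar a_k+(k+1)B,\qquad a_k\le\bar a_k+(k-1)B.$$
So $a_{k+1}(m')-a_k(m')\ge2B$.

Let $m=m'-h\ge0$ and assume that $Ih+\mathcal E\le B$. By (5) and monotonicity, $a_{k+1}$ grows by at most $B$ between $m$ and $m'$. So (6) applies, and
$$\bar a_k(m')\ge\bar a_k(m)+\kappa'h-\mathcal E.\tag{7}$$

*Proof of 1.* Almost surely, for all large $n$, we may take $\mathcal E=2\delta n$ throughout. Put $h=\lceil\sqrt\delta\,n\rceil$ and $B=Ih+\mathcal E$. Step back from $n$ in steps of length $h$. Stop at the first time $m$ at which either $k=d$ attains the minimum or $m<h$.

By (7), each step satisfies $\Phi_B(m')\ge\Phi_B(m'-h)+\kappa h-\mathcal E$, and there are at most $\delta^{-1/2}$ steps. At the stopping time,
$$\Phi_B(m)\ge a_1(0)+\kappa m-\kappa h-\mathcal E,$$
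by (5) in the first case and by monotonicity in the second. Hence
$$a_1(n)\ge\Phi_B(n)-dB\ge a_1(0)+\kappa n-K\sqrt\delta\,n,$$
with $K$ independent of $\delta$. Let $\delta\to0$ and use Lemma VI.6.

*Proof of 2.* Choose $\eta\in(0,1/3)$ with $6\eta+2d\eta(I+1)<\kappa'-I/d$, and take $\delta=\eta^2$. Define
$$h_0=\lceil(\Theta_n+1)/\eta\rceil,\quad h_{s+1}=\lceil(1+\eta)h_s\rceil,\quad m_0=n,\quad m_{s+1}=m_s-h_s,\quad B_s=(I+1)h_s.$$
Then $h_{s+1}\le(1+2\eta)h_s$ and $n-m_{s+1}\le2h_s/\eta$. So at step $s$ the error $\mathcal E$ is at most $3\eta h_s$, and $Ih_s+\mathcal E\le B_s$.

Put $g_s=\bar a_d(m_s)-\Phi_{B_s}(m_s)\ge0$, and suppose that $g_s>0$. Then some $k<d$ attains the minimum at time $m_s$. If $m_s<h_s$, then (5) would give
$$\bar a_d(m_s)-\bar a_k(m_s)\le\bar a_d(m_s)-a_1(0)\le B_s,$$
contradicting $g_s>0$. So $m_{s+1}\ge0$. By (5) and (7),
$$g_{s+1}\ge g_s+\big(\kappa'-I/d-6\eta\big)h_s-d(B_{s+1}-B_s)>g_s.$$
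Thus $g_0>0$ would force $m_s\ge0$ for every $s$, which is impossible.

Therefore $g_0=0$, and $0\le\bar a_d(n)-a_1(n)\le dB_0$. The right side is tame, and Lemma VI.6 completes the proof. ∎

*Remark.* Under strict balance, part 2 and (3) give the following for each $\epsilon>0$. There are a fixed delay $s$ and a constant $K_\epsilon$ such that, for every $n\ge s$, with probability at least $1-\epsilon$ the cell $\hat\Delta_{n-s,n}$ contains $W$ and has diameter at most $K_\epsilon e^{-i_n/d}$. No decoder improves on this by more than a constant factor. Indeed, by (1), every $\mathcal F_n$-measurable set $A$ satisfies $\mathbb P(W\in A,\ \bar\nu(A)\le e^{-i_n-t})\le e^{-t}$.

## VII. Applications and Examples

### A. Symmetric Channels and Brain-Computer Interfaces

**Example VII.1.** Let $Q(y|x)=\varepsilon+\vartheta\,1\{y=x\}$ on $q>d$ letters, with $\varepsilon,\vartheta>0$ and uniform input. The rows are linearly independent, and $I=C$.

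Call a constellation *generic* if the difference vectors along the edges of any forest with at most $d$ edges are linearly independent. Almost every constellation is generic. We show that generic constellations are strictly balanced.

Let $C_b$ be the mutual information of the uniform input on $b$ letters. Taylor's formula for $u\log u$ gives $bC_b=(b-1)\theta(b)$, where
$$\theta(b)=\vartheta^2\int_0^1\frac{(1-s)\,b\varepsilon}{(\varepsilon+s\vartheta)(b\varepsilon+s\vartheta)}\,ds$$
is strictly increasing. Suppose that $0<\dim V=k<d$, and that $\pi_V$ groups the letters into classes of sizes $b_i$. Genericity gives $\sum_i(b_i-1)\le d-k$, so every $b_i<q$. Hence
$$C-I_V=\sum_i\frac{b_i}{q}C_{b_i}<\frac{(d-k)\theta(q)}q=\frac{d-k}{q-1}\,C\le\frac{d-k}dC.$$
Only finitely many groupings occur, so $\kappa'>C/d$.

The case $q=4$, $d=2$ is the channel of the image-zooming interface in [1]. Take four points whose six connecting lines have distinct directions. At each step the user indicates which of four convex regions contains the target. The decoded region then has diameter $e^{-nC/2+o(n)}$ almost surely, and it stays round in the sense of Theorem VI.8.

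For the square constellation of [1], Theorem VI.4 still gives capacity. There $\kappa=I(X[1];Y)<C/2$, because the two input bits are independent but are dependent given $Y$.

### B. Vector Gaussian Channels

**Example VII.2.** Let $Y=X+Z$ with $Z$ standard Gaussian. Suppose that $P_X$ has finite second moment, is not a point mass, and is invariant under a group of orthogonal maps acting irreducibly on $\mathbb R^d$. Then Assumption III.1 holds, and the pair is balanced.

To see this, let $E_s$ be the mean error covariance of $X$ given $\sqrt sX+Z$. It is symmetric and commutes with the group, so it is scalar. The I-MMSE formula [19] expresses mutual information as half the integral of the minimum mean square error over the signal-to-noise ratio. It gives
$$I_V\ge I(\pi_VX;\pi_VY)\ge\frac12\int_0^1\operatorname{tr}(\pi_VE_s)\,ds=\frac{\dim V}d\,I.$$

This covers phase-shift keying with at least three points, and simplex and biorthogonal constellations. It also covers the channel with a peak constraint $|X|\le A$, which by concavity has a rotation-invariant optimal input. On that channel the direct scheme achieves every rate below capacity, in probability, with the optimal exponent $C/d$.

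### C. Multi-Antenna Fading Channels

**Example VII.3.** Let $X$ be standard Gaussian and let $Y=(\mathbf H,\mathbf HX+Z)$, where $\mathbf H$ has i.i.d. centered Gaussian entries. Identifiability again follows from Fourier inversion. Give $W$ a standard Gaussian prior, as the remark after Theorem V.2 allows.

The posterior is Gaussian, with mean $m_n$ and covariance $\Sigma_n$, and
$$X_{n+1}=\Sigma_n^{-1/2}(W-m_n),\qquad\Sigma_{n+1}=\Sigma_n^{1/2}\Lambda_{n+1}\Sigma_n^{1/2},\qquad\Lambda_n=(\mathrm{Id}+\mathbf H_n^T\mathbf H_n)^{-1}.$$
Fix $u\ne0$. By rotation invariance, as in [20], the ratios $u^T\Sigma_{n+1}u/u^T\Sigma_nu$ are i.i.d. with the law of $\Lambda_1[1,1]$. So the exact exponent is $-\frac12\mathbb E\log\Lambda_1[1,1]=I(X[1];Y)$.

Independence of the coordinates and rotation invariance give $I_V\ge\dim V\cdot I(X[1];Y)$. The exact exponent therefore equals $\kappa$. For $d\ge2$ it is strictly less than $I/d$, by Hadamard's inequality. Thus Theorem V.2 is sharp here too, and isotropy alone does not imply balance.

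## VIII. Discussion and Conclusion

The direct scheme gives up the fixed update maps of [1] and solves a new transport problem at each step. For a finite constellation that problem has $q-1$ unknown weights. In return, the encoder is always monotone in the original message coordinates. Under Assumption III.1 this yields reliability, an explicit exponent, and, for finite constellations, the full rate with convex decoding sets.

We have not determined the exact exponent for general unbalanced pairs, including the square constellation of Example VII.1. For inputs of infinite support, our exponent holds only in probability. For those inputs we also leave open whether an unbalanced pair can achieve rate $I$ with convex sets. Our results make no claim about the recursive scheme when $d\ge2$.
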